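# A local complexity dichotomy for axial assignment problems with analytic cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $d$ lists of $n$ vectors and a fixed function $c$, we want to group the vectors into $n$ tuples, each containing one vector from every list, so that the total value of $c$ is minimum. We classify this problem for every efficiently computable real-analytic $c$, near every point outside a closed null set. Either it is NP-hard, with polynomially bounded data, in every neighbourhood of the point, or its linear relaxation is exact in some neighbourhood. An explicit criterion on the derivatives of $c$ decides which case occurs. Besides Monge and tree-structured costs, the solvable side contains a third class, which includes maximizing the total norm of sums of arbitrary planar vectors. For multi-affine costs the dichotomy holds on the whole domain. For general analytic costs we show that the local criterion does not determine the complexity on the whole domain.

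*Keywords:* Axial assignment problems; Dichotomy; Monge property; Linear relaxation; Special cases

## 1. Introduction

The axial $d$-dimensional assignment problem is NP-hard for $d\geqslant3$ [10], and much work has gone into cost arrays of special form.

Burkard, Rudolf and Woeginger [4] treated the coefficients $a_ib_jc_k$ with nonnegative factors. They showed that sorting solves the maximization version, while the minimization version is NP-hard. Spieksma and Woeginger [15] and Ćustić, Klinz and Woeginger [6] studied perimeters of triangles. On the positive side, Monge arrays are solved by sorting [1, 3, 13], and costs whose interactions form a tree split into two-dimensional assignment problems.

The linear relaxation is also known as multi-marginal optimal transport. Friesecke [8] gave a small example in which it is not exact, and Emami and Pass [7] proved exactness for squared distances when $n=2$. Pass [14] used the mixed second derivatives of the cost, and in particular their product around a triangle, to bound the dimension of optimal plans. This is the closest predecessor of our first hardness criterion, although it does not concern complexity.

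The contrast found in [4] raises a general question: which functions of the input data give an easy assignment problem?

A *box* is a product of open intervals, bounded or not. Fix boxes $U_i\subseteq\mathbb R^{m_i}$ and a function $c$ on $U=U_1\times\dots\times U_d$. An instance consists of *items* $x_i^1,\dots,x_i^n\in U_i$ for $i=1,\dots,d$, with repetitions allowed, and the problem reads

$$\min\ \sum_{j_1,\dots,j_d}c(x_1^{j_1},\dots,x_d^{j_d})\,z_{j_1\dots j_d}$$

$$\text{subject to}\quad\sum_{j_1,\dots,j_d:\ j_i=j}z_{j_1\dots j_d}=1\quad\forall i,j,\qquad z_{j_1\dots j_d}\in\{0,1\}.$$

Terms that depend on a single item add the same amount to every assignment. We call them *unary* and ignore them. We say that $c$ is

- *computable* if its value at a rational point can be found within $2^{-b}$ in time polynomial in $b$ and the length of the point;
- *hard* on a box if, for some $K$, it is NP-hard to find an assignment within $n^{-K}$ of the optimum for rational items from that box with numerators and denominators bounded by $n^K$;
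- *exact* on a box if, for all items from that box, relaxing $z\in\{0,1\}$ to $z\geqslant0$ does not change the optimal value.

Exactness gives a polynomial time algorithm. Choose a tuple that minimizes its own cost plus the relaxed value of the remaining instance, and repeat. This finds an optimal assignment if the cost coefficients are given as rationals. For computable $c$ it achieves error $2^{-b}$ in time polynomial in $b$ and the input length.

In Section 2 we state the main result: near every regular point, a computable analytic cost is hard or exact, according to an explicit criterion. Section 3 contains the two hardness proofs. Section 4 introduces a class of exact costs which, to our knowledge, is new. Section 5 shows that all remaining costs locally reduce to this class. Section 6 deals with the whole domain.

## 2. The classification

Write $\nabla_ic$ for the gradient with respect to $x_i$, and $D_{ij}c$ for the bilinear form of the mixed second derivatives with respect to $x_i$ and $x_j$. The *interaction graph* $G$ has the vertices $1,\dots,d$, and an edge $ij$ whenever $i\neq j$ and $D_{ij}c\not\equiv0$. A block of $G$ is *large* if it has at least three vertices.

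We call $c$ *frustrated* at $x$ if there are a cycle $i_1,\dots,i_k$ in $G$ and vectors $v_l\in\mathbb R^{m_{i_l}}$ such that the $k$ numbers

$$D_{i_li_{l+1}}c(x)(v_l,v_{l+1})\qquad(l\bmod k)\tag{1}$$

are nonzero and an odd number of them are positive.

Now let $c$ be analytic, let $B$ be a large block and let $i\in B$. Denote by $J_i^k(x)$ the span of all partial derivatives of $\nabla_ic$ at $x$, of orders $1,\dots,k$, with respect to coordinates of the $x_j$, $j\in B\setminus\{i\}$. Let $J_i(x)=\bigcup_kJ_i^k(x)$. By analyticity, $J_i(x)$ is spanned by the differences of the values that $\nabla_ic$ takes as these $x_j$ vary. In particular, it does not depend on them. The *rank* of $i$ in $B$ is

$$r_i:=\max_{x\in U}\dim J_i(x).$$

It counts the attributes of list $i$ that matter within $B$.

A point $x$ is *regular* if $D_{ij}c(x)\neq0$ for every edge and all the spaces $J_i^1$ and $J_i^2$ attain their maximum dimension at $x$. The other points form a closed subset of the zero set of a nonzero analytic function.

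**Theorem 2.1.** *Let $c$ be analytic and computable, and let $x^0$ be regular. Consider the following conditions.*

(a) *$c$ is frustrated at $x^0$.*

(b) *Some large block contains an edge $ij$ with $r_i\geqslant3$ and $r_j\geqslant2$.*

*If* (a) *or* (b) *holds, then $c$ is hard on every box around $x^0$. Otherwise $c$ is exact on some box around $x^0$.*

On positive numbers, $xyz$ is frustrated and $-xyz$ is not, and all ranks equal 1. This is the contrast of [4]. To illustrate (b), consider on a small box around the origin the function

$$c(x,y,z)=\min_{|s|\leqslant1}\Big(s^2+\sum_{l=1}^px_ls^l+\sum_{l=1}^qy_ls^l+\sum_{l=1}^rz_ls^l\Big).\tag{2}$$

Here $\nabla_ic=(s,s^2,\dots)$, evaluated at the minimizer. Moreover $D_{ij}c=-a_i\otimes a_j/\kappa$ with $a_i=(1,2s,\dots)$ and $\kappa>0$. So $c$ is nowhere frustrated, and its ranks are $(p,q,r)$. Near the origin the cases $(2,2,2)$ and $(p,1,1)$ are exact, but $(3,2,1)$ is hard.

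We start with two lemmas.

**Lemma 2.2.** *It suffices to prove Theorem 2.1 for $2$-connected $G$ with $d\geqslant3$.*

**Proof.** Suppose that the vertex $i$ separates the other variables into groups $y$ and $z$. For fixed $y^0,z^0$ we then have

$$c(y,x_i,z)=c(y,x_i,z^0)+c(y^0,x_i,z)-c(y^0,x_i,z^0).$$

Different components split in the same way. By induction, $c$ is up to unary terms the sum over all blocks $B$ of the functions $c_B$ obtained by freezing the variables outside $B$. For distinct $i,j\in B$ we have $D_{ij}c=D_{ij}c_B$.

A variable can be frozen by using $n$ equal items, so $c$ is hard if some $c_B$ is hard. Now suppose that all $c_B$ are exact; for single edges this is Birkhoff's theorem. A fractional solution projects to a fractional solution for every block, so its cost is at least the sum of the block optima. This sum is attained by an assignment, because optimal assignments of the blocks can be joined along the cut vertices. □

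We use Harary's theorem [11] in the following form. If every cycle of a signed graph has an even number of positive edges, then switching the signs at suitable vertices makes all edges negative.

**Lemma 2.3.** *Let $c$ be analytic, let $G$ be $2$-connected with $d\geqslant3$, and let $x^0$ be a regular point at which $c$ is not frustrated. Then the following holds near $x^0$.*

(i) *$D_{ij}c=h_{ij}\,a_i\otimes a_j$, where $a_i$ is a nonzero linear form on $\mathbb R^{m_i}$, $h_{ij}<0$ on edges, and $h_{ij}=0$ on non-edges. Both $a_i$ and $h_{ij}$ depend analytically on $x$.*

(ii) *$\dim J_i^k=\min\{k,r_i\}$ on a dense open set. For $k=2$ this also holds at $x^0$.*

(iii) *If $r_i\geqslant2$, then the neighbours of $i$ are pairwise adjacent.*

**Proof.** (i) Two distinct edges $ij$ and $ik$ lie on a common cycle. Suppose that the forms $D_{ij}c(\cdot,v_j)$ and $D_{ik}c(\cdot,v_k)$ are independent at $x^0$. Perturb $v_j,v_k$ and choose the other vectors generically, so that the numbers (1) on the remaining edges are nonzero. By the choice of $v_i$ we can prescribe the signs on $ij$ and $ik$. This produces frustration, a contradiction.

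Since $i$ has at least two edges, it follows that $\dim J_i^1(x^0)=1$. By regularity the dimension is also 1 nearby. Let $a_i$ be an analytic generator of $J^1_i$. This gives the factorization, and Harary's theorem allows us to choose the signs.

(ii) Fix $x_i$ and write $y$ for the other variables. The map $y\mapsto\nabla_ic(x_i,y)$ has constant rank one. Locally it therefore equals $\xi(\sigma(y))$, with an analytic curve $\xi$ and $d\sigma\neq0$. Thus $J_i^k$ is spanned by $\xi',\dots,\xi^{(k)}$.

For generic $x_i$ the affine hull of $\xi$ has dimension $r_i$. By the Wronskian criterion for analytic functions, $\xi',\dots,\xi^{(r_i)}$ are then independent at generic points. This proves the first claim. The second follows from regularity.

(iii) Let $j,k$ be distinct neighbours of $i$. Choose coordinates $u$ of $x_j$ and $v$ of $x_k$ with $\sigma_u\sigma_v\neq0$ at $x^0$. By (ii),

$$\partial_u\partial_v\nabla_ic=\xi''\sigma_u\sigma_v+\xi'\sigma_{uv}\neq0.$$

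Hence $D_{jk}c\not\equiv0$. □

## 3. NP-hardness

A frustrated cycle of length $k$ will lead to the reconstruction of a planar multiset from $k$ projections. For lattice sets this problem was shown NP-complete by Gardner, Gritzmann and Prangenberg [9]. We need multisets and real directions, so we give a separate reduction. Its cubes are the usual switching components of discrete tomography.

In the next lemma, points and numbers are linear functions of a set of parameters, and equality means identity of functions.

**Lemma 3.1.** *Fix pairwise independent linear forms $\ell_1,\dots,\ell_k$ on $\mathbb R^2$, with $k\geqslant4$. From a* 3SAT *formula one can construct in polynomial time lists $T_1,\dots,T_k$ of equal length such that*

(i) *every entry involves at most $k+2$ parameters, with coefficients from a fixed finite set;*

(ii) *the lists can be partitioned into tuples of the form $(\ell_1(w),\dots,\ell_k(w))$ if and only if the formula is satisfiable.*

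**Proof.** We may assume that every clause has three distinct variables and that every variable occurs at least three times. Replace the occurrences of each variable by new variables joined in a cycle of implications. After negating some variables, each occurs twice positively and once negatively. Any two variables share at most one clause.

For each clause $C$ introduce a point $p_C$, whose two coordinates are parameters. Let $v_i$ span $\ker\ell_i$. Consider a variable $X$ that occurs positively in $C,C'$ and negatively in $C''$. Give it private parameters $t_5,\dots,t_k$, and define $t_1,\dots,t_4$ by

$$p_{C'}-p_C=t_1v_1+t_2v_2,\qquad p_{C''}-p_C=t_2v_2+t_3v_3+t_4v_4.$$

The *parameters of $X$* are its private parameters and those of its three clauses. They determine $(p_C,t_1,\dots,t_k)$ by an invertible linear map.

The *cube* of $X$ has the vertices $p_C+\sum_i\varepsilon_it_iv_i$, $\varepsilon\in\{0,1\}^k$. A vertex is even or odd according to $\sum_i\varepsilon_i$. The *terminals* $p_C,p_{C'},p_{C''}$ are pairwise non-adjacent. The first two are even and the third is odd.

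The form $\ell_i$ is constant on each edge of direction $i$, and we call this constant the *value* of the $i$-edge. Different $i$-edges of one cube have different values. Translating all clause points by a common vector translates every vertex by that vector. Since two variables share at most one clause, this gives:

$(*)$ If the value of an $i$-edge of $X'$ involves only parameters of $X\neq X'$, then it equals $\ell_i(p_C)$ for the common clause $C$.

Let $T_i$ contain the value of every $i$-edge without a terminal once, and let it contain $\ell_i(p_C)$ exactly $|C|-1$ times for every clause $C$. The lists have equal length, and (i) holds.

We claim that a point $w$ with $\ell_i(w)\in T_i$ for all $i$ is a vertex of some cube. For each $i$ choose a variable $X_i$ that has an $i$-edge of value $\ell_i(w)$. A parameter that occurs in $w$ occurs in all but at most one of the $\ell_i(w)$.

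Suppose that $w$ involves a private parameter or two different clause points. Then at least $k-2\geqslant2$ of the $X_i$ are the same variable $X$. Two of the forms determine $w$, so $w$ involves only parameters of $X$. By $(*)$, every $\ell_i(w)$ is the value of an $i$-edge of $X$. Therefore $w=p_C+\sum_jt_jw_j$ with $\ell_i(w_j)\in\{0,\ell_i(v_j)\}$ for all $i,j$. Taking first $i=j$ and then $i\neq j$ gives $w_j\in\{0,v_j\}$, so $w$ is a vertex. In the remaining case $w$ involves at most one clause point, and by the translation property it equals that point. The claim is proved.

A partition as in (ii) is thus a choice of multiplicities $m(w)\geqslant0$ on the vertices with the prescribed projections.

(only if) By $(*)$, the multiplicities at the two ends of an edge without a terminal sum to 1. The $k$-cube is $k$-connected, so it stays connected when its terminals are removed. Hence in each cube either exactly the even or exactly the odd non-terminal vertices are used. Call $X$ true in the first case. The neighbours of a terminal are then used precisely when the corresponding literal is false. The entry $\ell_i(p_C)$ therefore requires

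$$m(p_C)+\#\{\text{false literals of }C\}=|C|-1.\tag{3}$$

So every clause is satisfied.

(if) Choose the even or odd non-terminal vertices according to a satisfying truth assignment, and define $m(p_C)$ by (3). □

**Theorem 3.2.** *A computable $C^3$ function that is frustrated at $x^0$ is hard on every box around $x^0$.*

**Proof.** Frustration is an open condition, so we may take $x^0$ and the vectors $v_l$ rational. Choose a shortest cycle for which such vectors exist, and number it $1,\dots,k$. Put $h_{lm}=D_{lm}c(x^0)(v_l,v_m)$. These constants can be approximated efficiently by difference quotients.

All chords have $h_{lm}=0$, since otherwise one of the two shorter cycles would be frustrated. After negating some of the $v_l$, we have $h_{12}>0$, and the other numbers on the cycle are negative. Define positive constants

$$\gamma_2=\frac{h_{12}}2,\qquad\gamma_k=-\frac{h_{k1}}2,\qquad\gamma_l=1\ \ (2<l<k),\qquad\lambda_l=-\frac{h_{l,l+1}}{2\gamma_l\gamma_{l+1}},$$

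and let

$$q(t)=\sum_{l=2}^{k-1}\lambda_l\big(\gamma_lt_l-\gamma_{l+1}t_{l+1}+t_1/\lambda_l\big)^2.\tag{4}$$

For $l\neq m$ the coefficient of $t_lt_m$ in $q$ is $h_{lm}$. Freeze the variables outside the cycle and put $x_l=x_l^0+\delta t_lv_l$. Taylor's formula gives

$$c(x)=\text{unary terms}+\delta^2q(t)+O(\delta^3|t|^3).\tag{5}$$

We construct lists of values $t_l$, of size $n^{O(1)}$, with two properties. Every tuple has $q=0$ or $q\geqslant\min_l\lambda_l$. And it is NP-hard to decide whether some assignment has $q=0$ on all its tuples.

For $k=3$, take an instance $\{w_j\},\{x_j\},\{y_j\},B$ of NUMERICAL THREE-DIMENSIONAL MATCHING, which is strongly NP-complete [10]. Use the values $\lambda_2w_j$, $x_j/\gamma_2$ and $(B-y_j)/\gamma_3$. Then $q=\lambda_2(w+x+y-B)^2$.

For $k\geqslant4$, the zeros of $q$ are the tuples $(\ell_l(w))_l$, $w\in\mathbb R^2$, where

$$\ell_1(w)=w_1,\qquad\ell_l(w)=\frac1{\gamma_l}\Big(w_2+w_1\sum_{j=2}^{l-1}\frac1{\lambda_j}\Big)\quad(l\geqslant2).$$

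These forms are pairwise independent, so Lemma 3.1 applies. Evaluating the brackets in (4) on all tuples gives polynomially many linear forms in the parameters, with coefficients from a fixed finite set. We give the parameters integer values, one after another, so that every nonzero form gets absolute value at least 1. Each form excludes only $O(1)$ values of its last parameter, even if we evaluate it approximately. Hence integers of size $n^{O(1)}$ suffice.

Finally take $\delta=n^{-K}$ with $K$ large, and round the items to multiples of $\delta^3$. The total error in (5) is $o(\delta^2)$. An assignment within $\delta^3$ of the optimum therefore has $q=0$ on all tuples whenever this is possible. □

The second source of hardness cannot be seen in the second derivatives at a single point.

**Theorem 3.3.** *Under the hypotheses of Lemma 2.3, let $c$ be computable and let $ij$ be an edge with $r_i\geqslant3$ and $r_j\geqslant2$. Then $c$ is hard on every box around $x^0$.*

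**Proof.** We reduce from MAX CUT in cubic graphs, which is NP-hard [17].

*Step 1: Expansion of the cost.* Let $k\neq j$ be a neighbour of $i$. By Lemma 2.3(iii), $ijk$ is a triangle. Move to a nearby rational point with $\dim J_i^3=3$ and $\dim J_j^2=2$. Let $z$ be the displacement along a coordinate of $x_k$ on which $a_k$ is nonzero. The first three $z$-derivatives of $\nabla_ic$ are then independent, and so are the first two of $\nabla_jc$.

Restrict $x_i$ and $x_j$ to directions dual to these derivatives, and freeze everything else. After scaling we obtain a function $g(x,y,z)$ near the origin of $\mathbb R^3\times\mathbb R^2\times\mathbb R$ with

$$\alpha(z):=\nabla_xg(0,0,z)=\alpha(0)+(z,z^2,z^3)+O(z^4),$$

$$\beta(z):=\nabla_yg(0,0,z)=\beta(0)+(z,z^2)+O(z^3).$$

By Lemma 2.3(i), $D_{xy}g(0,0,z)=\mu(z)\,\alpha'(z)\otimes\beta'(z)$ with $\mu(0)\neq0$. Hence

$$\begin{aligned}g(x,y,z)={}&g(x,0,z)+g(0,y,z)-g(0,0,z)\\&+\mu(z)\,(x\cdot\alpha'(z))\,(y\cdot\beta'(z))+O\big(|x||y|(|x|+|y|)\big).\end{aligned}$$

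Let $\delta=n^{-K}$, and let $\tilde O$ hide a power of $n$ that does not depend on $K$. We encode a cubic $P=\sum p_lt^l$, a quadratic $Q=\sum q_lt^l$ and an integer *position* $t$ by

$$x_P=(\delta^6p_1,\delta^5p_2,\delta^4p_3),\qquad y_Q=(\delta^6q_1,\delta^5q_2),\qquad z=\delta t.$$

All coefficients and positions will be of size $n^{O(1)}$. Put

$$A(P,t)=p_0+\delta^{-7}\big[g(x_P,0,\delta t)-g(x_P,0,0)-g(0,0,\delta t)+g(0,0,0)\big],$$

and define $B(Q,t)$ analogously. Then $A(P,t)=P(t)+\tilde O(\delta)$ and $B(Q,t)=Q(t)+\tilde O(\delta)$. With $\rho=\mu(0)\delta^5$ we get, up to unary terms,

$$\delta^{-7}g(x_P,y_Q,\delta t)=A(P,t)+B(Q,t)+\rho P'(t)Q'(t)+\tilde O(\delta^6).\tag{6}$$

*Step 2: The items.* Let the cubic graph have the vertices $1,\dots,m$, and let $n=3m$. The three edge ends at vertex $v$ receive the positions $3v-1,3v,3v+1$. Let $w_t$ be the multiple of 3 nearest to $t$.

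For an edge with positions $a,b$, put $\omega=(t-a)(t-b)$ and take the two cubics

$$P^\pm=3\omega^2\pm\frac{\omega\omega'}{(b-a)^2}-3t^4.$$

The polynomial $P^\pm+3t^4$ vanishes at $a$ and $b$, which we call the *admissible* positions of $P^\pm$. At the other integers it is at least 1, because $|\omega'|\leqslant2|\omega|$ there. The *slope* $(P^\pm)'(t)+12t^3$ equals $\pm1$ at both admissible positions.

For a vertex $v$, put $w=3v$ and $\tau=t-w$, and take the three quadratics

$$Q=f(\tau)+w^2-2wt,\qquad f(\tau)\in\Big\{\tau(\tau+1),\ \tau(\tau-1),\ \tfrac12(1-\tau^2)\Big\}.$$

We have $Q(t)-(w_t^2-2w_tt)=f(\tau)+\tau^2-(t-w_t)^2$. This vanishes at the two zeros of $f$, which are the admissible positions of $Q$. At all other integers it is at least $1/2$. The slope $Q'(t)+2w_t$ at an admissible position equals $f'(\tau)$.

In the order listed, the three quadratics have exactly two admissible placements. The placement $\tau=(-1,0,1)$ has all slopes $-1$, and the placement $\tau=(0,1,-1)$ has all slopes $+1$.

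*Step 3: Adjusting the ties.* Define

$$A^*(P,t)=A(P,t)+3t^4-2\rho w_tP'(t),$$

$$B^*(Q,t)=B(Q,t)-(w_t^2-2w_tt)-12\rho t^3Q'(t).$$

Up to unary terms, (6) becomes

$$A^*(P,t)+B^*(Q,t)+\rho\,(P'(t)+12t^3)(Q'(t)+2w_t)+\tilde O(\delta^6).\tag{7}$$

Replace an item $P$ by $P+\theta t$. The difference of its two admissible $A^*$-values is continuous in $\theta$ and equals $\theta(a-b)+\tilde O(\delta)$. By bisection we find $\theta=\tilde O(\delta)$ for which this difference is at most $\delta^6$ in absolute value. We do this for every cubic, and likewise for every quadratic. The slopes change by $\tilde O(\delta)$.

After subtracting a constant for each item, $A^*$ and $B^*$ are $O(\delta^6)$ at admissible positions and at least $1/4$ elsewhere. Rounding the items to multiples of $\delta^{13}$ in the original coordinates preserves (7).

*Step 4: The cut.* For large $K$, every nearly optimal assignment uses only admissible positions. Such an assignment chooses a slope $\sigma_v=\pm1$ at every vertex. Independently, it chooses for every edge which end receives $P^+$. By (7) its scaled cost is

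$$\text{const}+\rho\sum_{\text{edges }vv'}\pm(\sigma_v-\sigma_{v'})+\tilde O(\delta^6),$$

where each sign is free. For given $\sigma$, the best signs contribute $-2|\rho|$ for every edge of the cut. Since $|\rho|=|\mu(0)|\delta^5$, an assignment within $\delta^{13}$ of the optimum for $c$ yields a maximum cut. □

## 4. Polynomially solvable cases

We now consider costs that are defined by minimizing over hidden variables, as in the team matching model of Carlier and Ekeland [5]. The results of this section need neither smoothness nor small domains.

A function $H$ is *submodular* if $H(s\wedge s')+H(s\vee s')\leqslant H(s)+H(s')$. The Monge argument [1, 13] shows that sorting every column of a matrix increasingly does not increase the sum of $H$ over the rows.

We call a family of continuous functions on a compact interval *twice crossing* if the difference of any two members is constant or takes no value more than twice in the interior of the interval.

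**Restriction 1.** The indices are partitioned into sets $I_1,I_2,I_3$. There are nondegenerate compact intervals $S_i$ and a continuous submodular function $H$ on $S=\prod S_i$ such that

$$c(x)=\min\Big\{H(s)+\sum_{i\notin I_1}F_i(x_i,s_i):\ s\in S,\ \ s_i=s_i(x_i)\text{ for }i\in I_1\Big\},$$

where the $s_i(\cdot)$ are maps into $S_i$ and the $F_i(x_i,\cdot)$ are continuous. Moreover:

(i) for $i\in I_2$ the functions $F_i(x_i,\cdot)$ form a twice crossing family;

(ii) $H(s)=H_0(s_{I_1},s_{I_2})+\sum_{i\in I_3}H_i(s_{I_1},s_i)$.

Monge costs are the case $I_2=I_3=\emptyset$. The next lemma handles $I_2$. It combines an exchange argument, of the kind used for nested optimal partitions [2], with the cyclic dealing of a sorted list, as used for alcoved polytopes [12].

**Lemma 4.1.** *Let $f_1,\dots,f_n$ be twice crossing, and let $s^1\leqslant\dots\leqslant s^{nN}$ lie in their interval. Among the maps $\pi:\{1,\dots,nN\}\to\{1,\dots,n\}$ with all fibres of size $N$, the sum $\sum_tf_{\pi(t)}(s^t)$ is minimized by one in which every fibre contains every residue modulo $N$.*

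**Proof.** There are finitely many maps and the $f_j$ are continuous, so we may perturb the points. Assume that they are distinct, and that every nonconstant difference $f_j-f_l$ takes distinct values at them.

Take an optimal $\pi$, and merge the fibres of functions that differ by a constant into *classes*. The size of every class is a multiple of $N$.

Suppose that $t_1<t_2<t_3<t_4$, where $t_1,t_3$ lie in the class of $f$ and $t_2,t_4$ lie in another class, that of $g$. Let $\Delta=f-g$. No exchange improves $\pi$, so

$$\max\{\Delta(s^{t_1}),\Delta(s^{t_3})\}<\min\{\Delta(s^{t_2}),\Delta(s^{t_4})\}.$$

Then $\Delta$ takes an intermediate value three times, a contradiction.

Hence the indices between two consecutive members of a class form a union of classes, and their number is a multiple of $N$. So consecutive members of a class have consecutive residues. Cut every class into runs of $N$ consecutive members, and give one run to each of its functions. The sum does not change. □

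**Theorem 4.2.** *Every cost that obeys Restriction 1 is exact.*

**Proof.** Let $v$ be the value of the relaxation, and let $N$ be a common denominator of the entries of an optimal vertex. This vertex gives $nN$ tuples of total cost $Nv$ in which every item occurs $N$ times.

Write these tuples as the rows of a table, together with minimizing hidden variables. Each entry of column $i$ is thus a pair $(x_i,s_i)$. The *value* of a row is $H(s)+\sum_{i\notin I_1} F_i(x_i,s_i)$. We rearrange the table without increasing its total value.

First sort the pairs in each column by $s_i$. The $F$-terms do not change, and the sum of the $H$-terms does not increase. For $i\in I_1$ we keep the copies of each item together. The rows now form $n$ *groups* of $N$ consecutive rows, and the entries of each $I_1$-column are constant on every group. Give row $t$ the colour $t\bmod N$. Every item in an $I_1$-column has every colour once.

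In a column $i\in I_2$, leave the numbers $s_i$ in place and redistribute the items according to Lemma 4.1. Again every item gets every colour once.

In a column $i\in I_3$, regard each pair as an edge joining its group to its item. This is an $N$-regular bipartite multigraph, so by König's theorem it has a proper edge colouring with $N$ colours. Move each pair to the row of its colour within its group. By condition (ii) the total value does not change.

Each colour class is now an assignment, whose cost is at most the total value of its rows. One of these $N$ assignments therefore costs at most $v$. □

**Corollary 4.3.** *For every norm on $\mathbb R^2$ and every $d$, the cost $-\|x_1+\dots+x_d\|$ is exact on all of $(\mathbb R^2)^d$. For the Euclidean norm on $\mathbb R^3$ and $d\geqslant3$ it is hard.*

**Proof.** Both optimal values depend continuously on the cost coefficients. So we may approximate the norm and assume that its dual ball is strictly convex. Let $\gamma$ parametrize the boundary of the dual ball by arc length. If $M$ bounds the Euclidean lengths of the items, then

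$$-\Big\|\sum_ix_i\Big\|=\min_s\Big(M\sum_i|s_i-s_1|-\sum_ix_i\cdot\gamma(s_i)\Big).$$

The first sum is submodular, and a line meets the curve at most twice. Hence Restriction 1 holds with all indices in $I_2$.

In $\mathbb R^3$, take a point with $\sum x_i\neq0$ and three vectors orthogonal to $\sum x_i$ at mutual angles of $120^\circ$. The three numbers (1) are positive, so Theorem 3.2 applies. □

**Remark 1.** Quadratic polynomials are twice crossing as well. So the weighted dispersion $\min_s\sum_iw_i(s-\mu_i)^2$ is exact when every item has its own location $\mu_i$ and weight $w_i>0$.

## 5. Structure of the remaining cost functions

A general analytic function comes without hidden variables. We construct them by means of Darboux's theorem [16, Chapter III]: a closed 2-form of constant rank two is locally of the form $d\sigma\wedge ds$, with smooth functions $\sigma$ and $s$.

**Theorem 5.1.** *Under the hypotheses of Lemma 2.3, suppose that no edge $ij$ has $r_i\geqslant3$ and $r_j\geqslant2$. Then on some box around $x^0$, up to unary terms, $c$ obeys Restriction 1 with*

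$$I_1=\{i:r_i=1\},\qquad I_2=\{i:r_i=2\},\qquad I_3=\{i:r_i\geqslant3\}.$$

**Proof.** Put $W=I_2\cup I_3$. We regard the $a_i$ as 1-forms; they are independent at every point near $x^0$. Let $h=(h_{ij})$, with zero diagonal, and set

$$\alpha_i=\nabla_ic\cdot dx_i,\qquad b_i=\sum_jh_{ij}a_j.$$

Then $dc=\sum_i\alpha_i$, and $d\alpha_i=b_i\wedge a_i$ is closed and has constant rank two.

*Step 1: The hidden variables.* We find functions $s_i,\sigma_i,F_i$ near $x^0$ with

$$\alpha_i=dF_i+\sigma_i\,ds_i.\tag{8}$$

Let $i\in I_1$, and write $y$ for the other variables. Put $F_i(x_i)=c(x_i,y^0)$. Let $s_i(x_i)$ be a constant multiple of $\partial_uc(x_i,y^0)$, where $u$ is a coordinate of $y$, chosen so that $ds_i=a_i$ at $x^0$. Both $ds_i$ and $\alpha_i-dF_i$ lie in the line $J_i$. This gives (8).

Let $i\in W$, and let $\tau>0$ be small. By Darboux's theorem $d\alpha_i=d\sigma_i\wedge ds_i$. After a linear substitution of determinant one we have

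$$d\sigma_i=b_i,\qquad ds_i=a_i-\tau b_i\qquad\text{at }x^0.\tag{9}$$

The form $\alpha_i-\sigma_ids_i$ is closed, and we let $F_i$ be a primitive. By (9), the map $(x_i,s_i)$ is a submersion. So (8) shows that $F_i$ is locally a function of $(x_i,s_i)$, with

$$\nabla_{x_i}F_i=\nabla_ic,\qquad\partial_sF_i=-\sigma_i.\tag{10}$$

Evaluating (9) on vectors with $dx_i=0$ gives $\partial_s^2F_i=1/\tau$ at the base point.

For every $i$ we have $d\sigma_i\wedge ds_i=b_i\wedge a_i$, so $ds_i$ and $d\sigma_i$ are combinations of $a_i$ and $b_i$. In vector notation,

$$ds=(\Lambda-Th)\,a,\qquad d\sigma=(\Gamma+\Theta h)\,a,$$

with diagonal matrices $\Lambda,T,\Gamma,\Theta$ that depend on $x$. Here $T_{ii}\equiv0$ for $i\in I_1$. At $x^0$ we have $\Lambda=\Theta=\mathrm{Id}$ and $T_{ii}=\tau$ for $i\in W$, and $\Gamma$ does not depend on $\tau$.

For small $\tau$, the map $s=(s_1,\dots,s_d)$ is therefore a submersion. Summing (8), we obtain a function $H$ near $s^0=s(x^0)$ with

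$$c=H(s)+\sum_iF_i,\qquad\partial_iH=\sigma_i.\tag{11}$$

*Step 2: Submodularity.* Near $x^0$ the Hessian of $H$ equals

$$(\Gamma+\Theta h)(\Lambda-Th)^{-1}=(\Gamma+\Theta h)\sum_{k\geqslant0}(\Lambda^{-1}Th)^k\Lambda^{-1}.$$

Its entry $(i,j)$, for $i\neq j$, is a sum over walks from $i$ to $j$ whose inner vertices lie in $W$. By Lemma 2.3(iii), a shortest such walk has no inner vertex. Thus $\partial_i\partial_jH\equiv0$ unless $ij$ is an edge.

At $s^0$ the Hessian is $\Gamma+h+O(\tau)$. For small $\tau$ its entries on edges are negative. Hence $H$ is submodular on a small compact box $S$ around $s^0$. By hypothesis all neighbours of a vertex in $I_3$ lie in $I_1$, so $H$ also has the form required in Restriction 1(ii).

*Step 3: The minimum.* For fixed $x$, put $s_i=s_i(x_i)$ for $i\in I_1$ and consider

$$\Phi_x(s_W)=H(s)+\sum_{i\in W}F_i(x_i,s_i).$$

Its Hessian at the base point is $\tau^{-1}\mathrm{Id}+O(1)$. Fix $\tau$ so small that this matrix is positive definite and Steps 1 and 2 apply. After shrinking $S$, and then the box around $x^0$, every $\Phi_x$ is convex and $s(x)\in S$. By (10) and (11), the gradient of $\Phi_x$ vanishes at $s_W(x)$. Consequently

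$$c(x)=\min\Phi_x+\sum_{i\in I_1}F_i(x_i).$$

*Step 4: Twice crossing.* Let $i\in I_2$ and $g=\partial_sF_i$. By (10), the vectors $\nabla_{x_i}g(x_i,s)$ and $\nabla_{x_i}\partial_sg(x_i,s)$ lie in the space $J_i$ belonging to $x_i$, which has dimension at most two. They are independent at the base point, because $\dim J_i^2(x^0)=2$.

We may therefore use $u=g(x_i,s_i^0)$ and $v=\partial_sg(x_i,s_i^0)$ as two of the local coordinates for $x_i$. Their gradients span $J_i$, so $g$ does not depend on the other coordinates. Thus $g=\hat g(u,v,s)$, where

$$\hat g(u,v,s_i^0)=u,\qquad\partial_s\hat g(u,v,s_i^0)=v.$$

Take two items whose coordinates $(u,v)$ differ by $(e,f)$, and let $D(s)$ be the difference of their functions $g$. On a sufficiently small neighbourhood, the mean value theorem gives

$$|D(s)-e|\leqslant\tfrac12\max\{|e|,|f|\},\qquad|D'(s)-f|\leqslant\tfrac12\max\{|e|,|f|\}.$$

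So $D$ vanishes identically, has no zero, or is strictly monotone. By Rolle's theorem the functions $F_i(x_i,\cdot)$ are twice crossing. □

**Proof of Theorem 2.1.** By Lemma 2.2 we may assume that $G$ is 2-connected and $d\geqslant3$. If (a) holds, apply Theorem 3.2. If (b) holds and (a) does not, apply Theorem 3.3. If neither holds, apply Theorems 5.1 and 4.2. □

## 6. Results on the whole domain

Hardness on a small box implies hardness on $U$. For two families of costs the positive result extends to $U$ as well. The first family contains all sums and differences of a fixed number of decomposable arrays.

**Theorem 6.1.** *Let $c$ be a rational polynomial that is affine in each vector $x_i$. If $c$ is frustrated at some point of $U$, then it is hard on $U$. Otherwise it is exact on $U$, and every large block is solved by sorting its lists according to linear forms.*

**Proof.** By Theorem 3.2 and the proof of Lemma 2.2, we may assume that $c$ is nowhere frustrated and that $G$ is 2-connected with $d\geqslant3$.

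At a regular point, the curve $\xi$ in the proof of Lemma 2.3 is straight, since $\nabla_ic$ is affine in each coordinate. As $\nabla_ic$ does not depend on $x_i$, the space $J_i$ is a fixed line, spanned by a linear form $u_i$. Up to unary terms we therefore have $c=C(u_1(x_1),\dots,u_d(x_d))$, where $C$ is multi-affine in $d$ scalars and nowhere frustrated.

Suppose that a mixed derivative $C_{ij}$ takes both signs. Move between two generic points of opposite sign, one coordinate at a time. This gives a sign change along a coordinate $k\notin\{i,j\}$. With all variables except $u_i,u_j,u_k$ frozen,

$$C_{ij}=Au_k+B,\qquad C_{ik}=Au_j+B',\qquad C_{jk}=Au_i+B'',\qquad A\neq0.$$

Choose $u_i,u_j$ so that the last two expressions are nonzero. One of the two signs of the first expression then gives frustration, a contradiction.

So no $C_{ij}$ changes sign. By Harary's theorem, applied at a generic point, $C$ becomes submodular after negating some of the $u_i$. Theorem 4.2 and its proof now apply with all indices in $I_1$. □

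**Theorem 6.2.** *Let $c$ be a computable $C^3$ function of $d$ scalars on a box $U$. Suppose that at every point the nonzero mixed second derivatives define a connected graph on $\{1,\dots,d\}$. If $c$ is frustrated somewhere, then it is hard on $U$. Otherwise it is submodular on $U$ after reversing some axes, and sorting is optimal.*

**Proof.** The first case is Theorem 3.2. In the second case, Harary's theorem gives at each point a choice of reversals that makes all nonzero mixed derivatives negative. This choice is determined, up to reversing all axes, by the signs on a spanning tree. These signs persist nearby. So the choice is locally constant, and hence constant on $U$. □

In general, the restriction to a neighbourhood in Theorem 2.1 cannot be removed unless P $=$ NP.

**Proposition 6.3.** *There is a computable analytic cost that is exact near each of its regular points, but hard on its whole domain.*

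**Proof.** Take (2) with $(p,q,r)=(3,2,1)$, and substitute

$$x=\eta\,\big(\sin u,\ \sin(u^2),\ \sin(u^3)\big),\qquad u\in\mathbb R,$$

with a small rational $\eta>0$. The new cost is nowhere frustrated and has no rank above 2. By Theorem 2.1 it is exact near each regular point.

On the other hand, every $x\in(-\eta/2,\eta/2)^3$ is approximated within $O(\varepsilon)$ by some $u=O(1/\varepsilon)$. Start with the least $u\geqslant1/\varepsilon$ that has the required residue modulo $2\pi$. Move it by $O(\varepsilon)$ to correct $u^2$ modulo $2\pi$, and then by $O(\varepsilon^2)$ to correct $u^3$. Finally round it to a multiple of $\varepsilon^3$. With $\varepsilon=n^{-K}$ and $K$ large, the hard instances of (2) carry over. □

## 7. Conclusion

Near its regular points, a computable analytic cost has only two sources of hardness: a frustrated cycle, or an edge of a large block whose ends have ranks at least 3 and at least 2. If both are absent, the linear relaxation is exact there. The solvable costs are assembled from two-dimensional assignment problems, submodular functions and twice crossing families. Theorems 6.1 and 6.2 give the dichotomy on the whole domain for multi-affine costs and for scalar costs with everywhere connected interactions.

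We have not classified neighbourhoods of irregular points, nor general polynomial costs on their whole domain. It would also be useful to have a combinatorial algorithm for Restriction 1 that avoids the linear program with $n^d$ variables.

## References

[1] W. Bein, P. Brucker, J.K. Park and P.K. Pathak, A Monge property for the $d$-dimensional transportation problem, Discrete Appl. Math. 58 (1995) 97–109.

[2] E. Boros and F.K. Hwang, Optimality of nested partitions and its application to cluster analysis, SIAM J. Optim. 6 (1996) 1153–1162.

[3] R.E. Burkard, B. Klinz and R. Rudolf, Perspectives of Monge properties in optimization, Discrete Appl. Math. 70 (1996) 95–161.

[4] R.E. Burkard, R. Rudolf and G.J. Woeginger, Three-dimensional axial assignment problems with decomposable cost coefficients, Discrete Appl. Math. 65 (1996) 123–139.

[5] G. Carlier and I. Ekeland, Matching for teams, Econom. Theory 42 (2010) 397–418.

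[6] A. Ćustić, B. Klinz and G.J. Woeginger, Geometric versions of the 3-dimensional assignment problem under general norms, Discrete Optim. 18 (2015) 38–55.

[7] P. Emami and B. Pass, On the existence of Monge solutions to multi-marginal optimal transport with quadratic cost and uniform discrete marginals, arXiv:2401.12417 (2024).

[8] G. Friesecke, A simple counterexample to the Monge ansatz in multi-marginal optimal transport, convex geometry of the set of Kantorovich plans, and the Frenkel–Kontorova model, SIAM J. Math. Anal. 51 (2019) 4332–4355.

[9] R.J. Gardner, P. Gritzmann and D. Prangenberg, On the computational complexity of reconstructing lattice sets from their X-rays, Discrete Math. 202 (1999) 45–71.

[10] M.R. Garey and D.S. Johnson, Computers and Intractability (Freeman, San Francisco, CA, 1979).

[11] F. Harary, On the notion of balance of a signed graph, Michigan Math. J. 2 (1953) 143–146.

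[12] T. Lam and A. Postnikov, Alcoved polytopes I, Discrete Comput. Geom. 38 (2007) 453–478.

[13] G.G. Lorentz, An inequality for rearrangements, Amer. Math. Monthly 60 (1953) 176–179.

[14] B. Pass, On the local structure of optimal measures in the multi-marginal optimal transportation problem, Calc. Var. Partial Differential Equations 43 (2012) 529–536.

[15] F.C.R. Spieksma and G.J. Woeginger, Geometric three-dimensional assignment problems, European J. Oper. Res. 91 (1996) 611–618.

[16] S. Sternberg, Lectures on Differential Geometry (Prentice-Hall, Englewood Cliffs, NJ, 1964).

[17] M. Yannakakis, Edge-deletion problems, SIAM J. Comput. 10 (1981) 297–309.
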